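# Policy Convergence of On-Policy Reinforcement Learning When Optimal Actions Are Tied

Claude

*Autonomous unpublished manuscript*

**Abstract.** With decaying exploration, SARSA(0) and Q-learning both learn the optimal values and eventually prefer optimal actions. When several actions are optimal, this leaves open whether the learner ever settles on one policy. We answer this question for ergodic problems with noisy payoffs, $\epsilon$-greedy exploration and polynomial schedules. Q-learning never settles. For SARSA(0) there is a threshold. Suppose that rarely chosen actions have learning rates of order $t^{-\theta}$. If $\theta>2/3$, then, outside a discrete set of exploration exponents, the policy converges with probability one to a single deterministic optimal policy, even in a perfectly symmetric problem. If $\theta\le 2/3$, it converges only when the cost of exploration itself breaks the ties, in a sense that we make exact. We also determine which optimal policies can be limits.

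**Keywords:** reinforcement learning, on-policy, policy convergence, ties, Markov decision processes

## 1. Introduction

A reinforcement-learning (RL) algorithm maintains values in order to choose actions, so one would like both its values and its behavior to converge. Singh, Jaakkola, Littman and Szepesvári (2000) proved that SARSA(0) (Rummery & Niranjan, 1994) learns the optimal values under learning policies that are greedy in the limit with infinite exploration (GLIE). They concluded that the learning policy converges to an optimal policy, and noted the same for Q-learning (Watkins & Dayan, 1992). What their argument gives is that suboptimal actions are chosen with vanishing probability. If the optimal policy is not unique, the learner might still move among optimal policies forever.

Ties are produced by symmetry, and many familiar problems have them. Nobody can inspect or rely on "the" learned policy if it keeps changing. One would also expect it to keep changing, since two noisy estimates of the same number should cross again and again.

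Later work has sharpened the convergence of the values, with rates for polynomial learning rates (Even-Dar & Mansour, 2003) and for time-varying learning policies (Nanda & Chen, 2025; R. Singh et al., 2026). An error bound cannot say which of two tied actions is ahead. Persistent switching has been studied under function approximation (Gordon, 2001; Schaul et al., 2022; S. Zhang et al., 2023). In bandit problems, ties are known to prevent action probabilities from concentrating (K. Zhang et al., 2020). We know of no earlier result that decides whether the policy of lookup-table SARSA(0) converges in the presence of ties.

In this paper, we show that the expectation of endless switching is right for Q-learning and can be wrong for SARSA(0). The reason is specific to on-policy learning. SARSA(0) values include the cost of exploration, so they rise as the exploration rate $\epsilon_t$ falls, at a speed of order $\epsilon_t/t$. The greedy action keeps up with this rise. A rival with learning rate $\alpha_t$ is updated on a fraction of order $\epsilon_t$ of the timesteps, so it trails by about
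$$\frac{\epsilon_t/t}{\alpha_t\epsilon_t}=\frac1{t\alpha_t}.$$
Its estimate fluctuates by about $\sqrt{\alpha_t}$. The lag is the larger of the two when $\alpha_t\ll t^{-2/3}$. We prove that this calculation gives the true threshold. We also show that under the $\epsilon$-greedy schedule proposed by Singh et al., the policy of neither algorithm converges when there is a tie.

Two ingredients of the calculation are old. The balance between lag and noise is classical in tracking a moving target (Dupač, 1965). The tendency of a rarely sampled action to stay undervalued is the "hot stove" effect of Denrell and March (2001). Here the learner creates the moving target itself, and the effect becomes permanent even though every action is tried infinitely often.

## 2. Markov Decision Problems with Ties

Consider a Markov decision process (MDP) with a finite state set $S$, a set $A$ of $m$ actions, transition probabilities $P^a_{ss'}$ and discount factor $0<\gamma<1$. The payoff $r(s,a)$ has mean $R(s,a)$ and is drawn independently of the next state. The optimal Q-value function is $Q^*$. We assume throughout that:

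1. every deterministic stationary policy induces an irreducible Markov chain;
2. the payoffs are bounded, and each $r(s,a)$ has positive variance;
3. some action in some state is not optimal.

The smallest example with a tie has one state, two actions with equal mean payoff, and a third, worse action. Another is a square grid in which every move can slip to any neighbor and the payoffs are symmetric about a diagonal. On that diagonal, every action has a distinct mirror image.

### 2.1. Update Rules and Schedules

Time starts at $t=1$ with an arbitrary fixed table $Q_1$. Write $x_t=(s_t,a_t)$, and let $g_t$ be the greedy policy for $Q_t$, with exact ties resolved by a fixed order on $A$.

On reaching $s_{t+1}$, the learner draws $a_{t+1}$ uniformly with probability $\epsilon_t$, and we then call timestep $t+1$ *exploratory*. Otherwise $a_{t+1}=g_t(s_{t+1})$. SARSA(0) then sets
$$Q_{t+1}(x_t)=(1-\alpha_t)Q_t(x_t)+\alpha_t[r_t+\gamma Q_t(x_{t+1})].$$
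Q-learning uses $\max_bQ_t(s_{t+1},b)$ in place of $Q_t(x_{t+1})$. When $\epsilon_t\to0$, the learning policy converges if and only if $g_t$ is eventually constant.

Except in Section 3.4, we take $\epsilon_t=\epsilon_1t^{-\beta}$ with $0<\epsilon_1\le1$, and one of two kinds of learning rates. Here $n_t(x)$ counts the visits to $x$ up to and including timestep $t$.

| Kind | $\alpha_t$ | $\theta$ |
|---|---|---|
| clock rates | $t^{-\omega}$ | $\omega$ |
| count rates | $n_t(x_t)^{-\omega}$ | $\omega(1-\beta)$ |

A pair that is chosen only by exploration has a learning rate of order $t^{-\theta}$. We assume
$$1/2<\omega<1,\qquad 0<\beta<1-\omega.$$
For clock rates, this is the interior of the range allowed by the usual summability conditions. Note that $\beta<1/2$ and $\theta\le\omega<\theta+\beta<1$.

Define the monotone $\gamma$-contraction
$$(H_\epsilon Q)(s,a)=R(s,a)+\gamma\sum_{s'}P^a_{ss'}\Big[(1-\epsilon)\max_bQ(s',b)+\frac\epsilon m\sum_bQ(s',b)\Big].$$
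Let $\alpha_t(x)=\alpha_t$ if $x=x_t$, and $\alpha_t(x)=0$ otherwise. SARSA(0) can then be written
$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)\big[(H_{\epsilon_t}Q_t)(x)+\xi_t\big].\tag{1}$$
Q-learning has the same form with $H_0$. Let $\mathcal F_t$ be the history through the choice of $a_t$, including whether that choice was exploratory. Both $Q_t$ and $\xi_t$ are bounded by constants. Given $\mathcal F_t$, the noise $\xi_t$ has mean zero and variance at least $\min_x\operatorname{Var}\{r(x)\}>0$.

### 2.2. Orders of Optimality

Let $\bar Q_\epsilon$ be the fixed point of $H_\epsilon$. It is the Q-value function of the best $\epsilon$-greedy policy (John, 1994; Singh et al., 2000), and $\bar Q_0=Q^*$. Put
$$\bar V_\epsilon(s)=\max_a\bar Q_\epsilon(s,a),\qquad \Delta_\epsilon(s,a)=\bar V_\epsilon(s)-\bar Q_\epsilon(s,a).$$
For a deterministic policy $\pi$, let $Q^\pi_\epsilon$ be the Q-value function of following $\pi$ with exploration rate $\epsilon$.

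**LEMMA 1** *There are $\epsilon_0>0$ and a policy $\pi^\sharp$ that is greedy for $\bar Q_\epsilon$ for all $\epsilon\in[0,\epsilon_0]$. On this interval, $\bar Q_\epsilon$ and $\Delta_\epsilon$ are analytic in $\epsilon$. Every entry of $\bar Q_\epsilon$ has a strictly negative derivative at $\epsilon=0$.*

**Proof:** The first part is Blackwell's (1962) argument. Each $Q^\pi_\epsilon$ is rational in $\epsilon$ with no pole in $[0,1]$. Some $\pi^\sharp$ is greedy for $\bar Q_\epsilon$ along a sequence $\epsilon\downarrow0$. The rational functions $Q^{\pi^\sharp}_\epsilon(s,\pi^\sharp(s))-Q^{\pi^\sharp}_\epsilon(s,a)$ are nonnegative along this sequence, and hence on some interval $[0,\epsilon_0]$. There $Q^{\pi^\sharp}_\epsilon$ is a fixed point of $H_\epsilon$, so it equals $\bar Q_\epsilon$.

Differentiating its linear Bellman equation at zero gives
$$\frac{d\bar Q_\epsilon(x)}{d\epsilon}\Big|_{\epsilon=0}=-E\Big\{\sum_{j\ge1}\frac{\gamma^j}{m}\sum_b\Delta_0(s_j,b)\Big\},$$
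where the trajectory starts with the pair $x$ and then follows $\pi^\sharp$. This is negative by assumptions 1 and 3. ∎

Call an action *optimal to order $k$* in $s$ if it belongs to
$$A_k(s)=\{a:\Delta_\epsilon(s,a)=O(\epsilon^{k+1})\text{ as }\epsilon\downarrow0\}.$$
These sets are nested and nonempty, and $A_0(s)$ is the set of optimal actions. They grade Selten's (1975) trembling-hand criterion in the way that Veinott (1969) graded discount optimality. In the two symmetric examples above, the ties persist at every order.

The order that matters for SARSA(0) is
$$K=\max\{k\in\mathbb Z_{\ge0}:\ k\beta<\min(\theta/2,\,1-\theta)\}.$$

## 3. Results

We first show that SARSA(0) discards every action outside $A_K$. We then decide whether it settles on one of those that remain.

Estimates below hold with probability one (w.p.1) for all large $t$. The positive constants $c$, and those hidden in $O$ and $\asymp$, may depend on the sample path. We write $X_t\prec Y_t$ if $X_t=O(t^{-\delta}Y_t)$ for some $\delta>0$, and $\|\cdot\|$ for the maximum norm. A subscript $t$ on $H,\bar Q,\bar V,\Delta$ stands for $\epsilon_t$. By Lemma 1,
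$$\bar Q_{t+1}(x)-\bar Q_t(x)\asymp t^{-1-\beta}\quad\text{for every }x.\tag{2}$$

The *mass* of a pair $x$ in an interval $I$ of timesteps is $\sum_{u\in I}\alpha_u(x)$. The following routine estimates are proved in Appendix A.

**LEMMA 2** *For either update rule, the following hold uniformly over intervals $I\subseteq[t,2t]$.*

1. *If $|I|\ge\sqrt t$, each state is visited on at least $c|I|$ non-exploratory timesteps of $I$, and each pair is chosen on $\asymp\epsilon_t|I|$ exploratory timesteps of $I$.*
2. *$t^{-\omega}\le\alpha_t=O(t^{-\theta})$, and $\sum_{u\le t}\alpha_u(x)\ge ct^{1-\theta-\beta}$ for every $x$.*
3. *For every $x$,*
$$\Big|\sum_{u\in I}\alpha_u(x)\xi_u\Big|\le\ln t\,\Big(t^{-2}+\sum_{u\in I}\alpha_u(x)^2\Big)^{1/2},$$
$$\sum_{u\in I}\alpha_u(x)\xi_u\prod_{v\in I,\,v>u}(1-\alpha_v(x))=O(t^{-\theta/2}\ln t).$$
4. *Suppose that $g_t$ is eventually equal to $\pi$, whose stationary distribution is $\mu$. Put $p_u(s,\pi(s))=\mu(s)$, and $p_u(s,a)=\mu(s)\epsilon_u/m$ for $a\ne\pi(s)$. If $|I|\ge\sqrt t$, the number of visits to $x$ in $I$ is $\sum_{u\in I}p_u(x)$, up to a relative error $\prec1$.*

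The next lemma is a quantitative form of the usual contraction argument (Jaakkola et al., 1994; Tsitsiklis, 1994).

**LEMMA 3** *Let $X$ be a set of pairs, $0<p<1$ and $0<\kappa\le\theta/2$. A bounded sequence $e_t\in\mathbb R^X$ satisfies $\|e_t\|\le t^{-\kappa+o(1)}$ if, for every $x\in X$:*

1. *$e_{t+1}(x)=(1-\alpha_t(x))e_t(x)+\alpha_t(x)[G_t(x)+\xi_t]+O(t^{-p-\kappa})$;*
2. *$|G_t(x)|\le\gamma\|e_t\|+O(t^{-\kappa})$;*
3. *the mass of $x$ in $[t,t+t^p)$ is at least $c$.*

**Proof:** Let $L=\lceil t^p\rceil\lceil\ln^2t\rceil$ and $t/2+L\le v\le t$. Unroll the recursion from $v-L$ to $v$. The initial value has weight at most $e^{-c\ln^2t}$, and Lemma 2(3) bounds the noise. Hence
$$\|e_v\|\le\gamma\max_{v-L\le u<v}\|e_u\|+O(t^{-\kappa}\ln^2t).$$
Starting from $v=t$, apply this inequality $\lceil\ln^2t\rceil$ times, which is possible because $p<1$. ∎

### 3.1. The Actions That SARSA(0) Retains

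We compare SARSA(0) with a noise-free table that is updated at the same pairs with the same rates. Let $U_1$ be a constant table so low that $U_1\le H_1U_1$, and set
$$U_{t+1}(x)=(1-\alpha_t(x))U_t(x)+\alpha_t(x)(H_tU_t)(x).$$
Asynchronous dynamic programming started from below is monotone (cf. Bertsekas, 1982), and lowering $\epsilon$ preserves this property.

**LEMMA 4** *The sequences $U_t$ and $H_tU_t$ are nondecreasing, and $U_t\le H_tU_t\le\bar Q_t$. Moreover,*
$$\|Q_t-U_t\|\le t^{-\theta/2+o(1)},\qquad\|\bar Q_t-U_t\|\le t^{-\min(\theta/2,\,1-\omega)+o(1)}.$$

**Proof:** A maximum is at least a mean, so $H_tQ\le H_{t+1}Q$ for every $Q$. If $U_t\le H_tU_t$, it follows that
$$U_t\le U_{t+1}\le H_tU_t\le H_{t+1}U_{t+1}.$$
This proves monotonicity by induction. Iterating $H_t$ gives $H_tU_t\le\bar Q_t$.

By Lemma 2, every pair satisfies the mass condition of Lemma 3 with $p=\omega+\beta$. Apply that lemma to $Q_t-U_t$ with $\kappa=\theta/2$. Using Equation 2, apply it also to $Q_t-\bar Q_t$ with $\kappa=\min(\theta/2,1-\omega)$. The triangle inequality finishes the proof. ∎

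Define the deficit of the leading action by
$$D_t(s)=\bar V_t(s)-\max_aU_t(s,a)\ge0.$$
Let $\rho=\min(\theta/2,\,1-\omega+\beta)$. Since $1-\omega+\beta>1-\theta$, we have $\rho>K\beta$. Fix any $\delta>0$ smaller than both $\rho-K\beta$ and $1-\omega$, and put $\eta_t=t^{\delta-\rho}$. Then $\eta_t=o(\epsilon_t^K)$.

By Lemma 4, both $\|Q_t-U_t\|$ and $\epsilon_t\|\bar Q_t-U_t\|$ are $O(\eta_t)$. Subtracting $H_tU_t$ from $\bar Q_t=H_t\bar Q_t$ therefore gives
$$\bar V_t(s)-(H_tU_t)(s,a)=\Delta_t(s,a)+\gamma\sum_{s'}P^a_{ss'}D_t(s')+O(\eta_t).\tag{3}$$
For a deterministic policy $\phi$, write $P^\phi$ for its transition matrix and $\Delta_t^\phi(s)=\Delta_t(s,\phi(s))$.

**LEMMA 5** *Let $t'=t+\lceil t^{\omega+\delta}\rceil$. There is a policy $\phi$, with each $\phi(s)$ equal to $g_u(s)$ for some $u\in[t,t']$, such that*

1. *$D_v\le D_u+O(\eta_t)$ whenever $t\le u\le v\le t'$;*
2. *$D_{t'}\le\Delta^\phi_t+\gamma P^\phi D_t+O(\eta_t)$;*
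3. *$D_t\ge\Delta^\phi_t+\gamma P^\phi D_{t'}-O(\eta_t)$.*

**Proof:** By Equation 2, the quantities $\bar Q$, $\bar V$ and $\Delta$ change by $O(\eta_t)$ over $[t,t']$. Part 1 follows because $U$ is nondecreasing.

Let $\phi(s)$ be the action taken most often on the non-exploratory visits to $s$ in $(t,t')$. By Lemma 2, the pair $x=(s,\phi(s))$ has mass at least $ct^\delta$ there. All its targets are at least $(H_tU_t)(x)$, so
$$U_{t'}(x)\ge(H_tU_t)(x)-O(e^{-ct^\delta}).$$
Equation 3 now gives part 2.

For part 3, choose $u\in[t,t']$ with $g_u(s)=\phi(s)$. Lemma 4 gives
$$\max_aU_t(s,a)\le\max_aU_u(s,a)\le U_u(x)+O(\eta_t)\le(H_{t'}U_{t'})(x)+O(\eta_t).$$
Apply Equation 3 at $t'$. ∎

**THEOREM 1** *Under SARSA(0), w.p.1, $g_t(s)\in A_K(s)$ for every $s$ and all large $t$. In addition, $\|D_t\|=O(\epsilon_t^{K+1}+\eta_t)$.*

**Proof:** We prove $\|D_t\|=o(\epsilon_t^k)$ for $k=0,\dots,K$ by induction. Lemma 4 gives the case $k=0$.

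Suppose that the claim holds for $k$. Since $U_t\le\bar Q_t$,
$$\Delta_t(s,g_t(s))\le D_t(s)+O(\eta_t)=o(\epsilon_t^k).$$
By analyticity, $g_t(s)\in A_k(s)$ for all large $t$. Define times $t_j$ by $t_{j+1}=t_j'$, so that $t_{j+1}/t_j\to1$. Lemma 5(2) gives
$$\|D_{t_{j+1}}\|\le\gamma\|D_{t_j}\|+O(\epsilon_{t_j}^{k+1}+\eta_{t_j}).$$
Together with Lemma 5(1), this yields $\|D_t\|=O(\epsilon_t^{k+1}+\eta_t)$. If $k=K$, the theorem is proved. Otherwise $y_j=D_{t_j}/\epsilon_{t_j}^{k+1}$ is bounded, and we must show that it tends to zero.

*The sequence $y_j$ converges.* For a policy $\phi$ with actions in $A_k$, let $d^\phi=\lim_t\Delta^\phi_t/\epsilon_t^{k+1}$. Let $Y$ be the finite set of the vectors $(I-\gamma P^\phi)^{-1}d^\phi$. By Lemma 5(2) and (3), for some such $\phi$ depending on $j$,
$$\|y_j-d^\phi-\gamma P^\phi y_j\|\le\|y_j-y_{j+1}\|+o(1).$$
By Lemma 5(1), $y_{j+1}\le y_j+o(1)$ in every coordinate. The coordinate sum $\Sigma_j$ of $y_j$ therefore satisfies
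$$\Sigma_j-\Sigma_{j+1}\ge\|y_j-y_{j+1}\|-o(1)\ge(1-\gamma)\operatorname{dist}(y_j,Y)-o(1).\tag{4}$$

Let $z$ be any number that is not the coordinate sum of a point of $Y$. For large $j$, the sum decreases whenever it is close to $z$, and its upward steps are $o(1)$. It thus crosses $z$ upward only finitely often. Hence $\Sigma_j$ converges. By Equation 4, the steps of $y_j$ and its distance from the finite set $Y$ both vanish, so $y_j$ has a limit $y\ge0$. By Lemma 5(1), $D_t/\epsilon_t^{k+1}\to y$ as well.

*The limit is zero.* Suppose not. Choose $s$ maximizing $y(s)$, and let $x=(s,\pi^\sharp(s))$. Equation 3 gives
$$(H_tU_t-U_t)(x)\ge D_t(s)-\gamma\|D_t\|-O(\eta_t)\ge c\epsilon_t^{k+1}.$$
Since $K\ge1$, we have $\beta<\min(\theta/2,1-\omega)$. Lemma 4 and Equation 2 then show that $U(x)$ increases by $O(\epsilon_t)$ over $[t,2t)$. The mass of $x$ in this interval is therefore $O(t^{k\beta})$, and its total mass up to time $t$ is $O(t^{k\beta}\ln t)$. This contradicts Lemma 2(2), because $(k+1)\beta<1-\theta$. ∎

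In particular, the policy converges for any $\theta$ if every $A_K(s)$ has one element.

### 3.2. Convergence of the Policy When $\theta>2/3$

The calculation in the introduction assumes that one action already leads. We must also exclude the possibility that two actions share the lead, each being updated often enough to keep up. The key fact is that an update of the leading action can never raise the second-largest value in its state.

**THEOREM 2** *Suppose that $\theta>2/3$ and that $(1-\theta)/\beta$ is not an integer. Then, w.p.1, the learning policy of SARSA(0) converges to a deterministic optimal policy. In every state, the value of the limiting action eventually exceeds all the others by at least $ct^{\theta-1}$.*

**Proof:** The hypotheses give $\rho>1-\theta$ and $(K+1)\beta>1-\theta$. Take $\delta$ small, and choose $\kappa$ with
$$1-\theta<\kappa<\min(\rho-\delta,\,(K+1)\beta).$$
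Put $\zeta_t=t^{-\kappa}$, so that
$$t^{-\theta/2}\ln t\prec\zeta_t\prec t^{\theta-1}\prec\epsilon_t.$$
By Lemma 4 and Theorem 1, for all large $t$,
$$\big|\max_aQ_t(s,a)-\bar V_t(s)\big|\le\zeta_t,\qquad(H_tQ_t)(s,a)\le\bar V_t(s)+\zeta_t.\tag{5}$$
Fix a state $s$, and write $Z_t(b)=\bar V_t(s)-Q_t(s,b)$. An action with $Z_t(b)>\zeta_t$ is not greedy at time $t$.

*Step 1: an action that falls behind stays behind.* Suppose that $Z_t(b)\ge4\zeta_t$ at some sufficiently large $t$. One update has size $O(t^{-\theta})$, so $b$ is greedy at neither $t-1$ nor $t$.

Let $t'=t+\lceil c_0t^{\theta+\beta}\rceil$. By Lemma 2, we can fix $c_0>0$ so small that the exploratory updates of $(s,b)$ in $[t,t')$ have total rate at most $1/10$. Equations 1 and 5 give, for $u\ge t$,
$$Z_{u+1}(b)+\zeta_t\ge(1-\alpha_u(s,b))(Z_u(b)+\zeta_t)-\alpha_u(s,b)\xi_u+\bar V_{u+1}(s)-\bar V_u(s).$$
Until $b$ becomes greedy, all its updates are exploratory. For $u\in[t,t']$ up to and including that time, unrolling and Lemma 2(3) give
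$$Z_u(b)+\zeta_t\ge\tfrac9{10}\big[Z_t(b)+\zeta_t+\bar V_u(s)-\bar V_t(s)\big]-o(\zeta_t).\tag{6}$$
In particular $Z_u(b)\ge3\zeta_t$, so $b$ does not become greedy in $[t,t']$.

By Equation 2, $\bar V_{t'}(s)-\bar V_t(s)\ge ct^{\theta-1}$. Hence $Z_{t'}(b)\ge c't^{\theta-1}\ge4\zeta_{t'}$, and the argument repeats from $t'$. Thus $b$ is never greedy again, and Equation 6 gives $Z_u(b)\ge cu^{\theta-1}$ for all large $u$.

*Step 2: only one action keeps up.* Let $B$ be the set of actions with $Z_t(b)<4\zeta_t$ for all large $t$. By Step 1, $g_t(s)\in B$ eventually, and it remains to show that $|B|=1$. There are finitely many possible sets $B$, so we may treat $B$ as fixed in the martingale estimates.

Suppose that $|B|\ge2$, and define
$$\Phi_t=\sum_{b\in B}Q_t(s,b)-\max_aQ_t(s,a).$$
Then $\Phi_t=(|B|-1)\bar V_t(s)+O(\zeta_t)$, so Equation 2 gives
$$\Phi_{2t}-\Phi_t\ge c\epsilon_t.\tag{7}$$

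We show that the updates cannot supply this increase. Put
$$J_u=Q_{u+1}(x_u)-Q_u(x_u),\qquad w_u=\max_aQ_{u+1}(s,a)-Q_{u+1}(s,g_u(s)).$$
Note that $0\le w_u\le|J_u|$. Call $u$ a *challenge* if $s_u=s$ and $a_u\in B\setminus\{g_u(s)\}$. For large $u$,
$$\Phi_{u+1}-\Phi_u=J_u\mathbf 1\{u\text{ is a challenge}\}-w_u.\tag{8}$$
At a challenge, Equation 5 and the definition of $B$ give $E\{J_u\mid\mathcal F_u\}\le5\alpha_u\zeta_u$.

There are $O(t\epsilon_t)$ exploratory challenges in $[t,2t)$. By the martingale bound of Lemma 7 in Appendix A, the sum of their $J_u$ is at most
$$O(t^{1-\theta}\epsilon_t\zeta_t)+O(t^{-\theta}\sqrt{t\epsilon_t}\,\ln t)=o(\epsilon_t).\tag{9}$$
The second term is $o(\epsilon_t)$ because $\beta<1-\theta<1/3$, so that $2\theta>1+\beta$.

A non-exploratory challenge has $a_u=g_{u-1}(s)\ne g_u(s)$. This can follow a self-transition, since the action is chosen before the preceding update is made. Call such a challenge *late*. For a late challenge, $w_{u-1}$ is the distance of $Q_u(s,a_u)$ below the maximum, so $w_u\ge J_u-w_{u-1}$. Therefore
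$$w_{u-1}+w_u\ge\max(J_u,0).$$
Each $w_u$ occurs in at most two of these inequalities. Summing over $[t,2t)$, we obtain
$$\sum_{\text{late}}J_u-\sum_uw_u\le\sum_{\text{late}}\frac{3J_u-|J_u|}4+O(t^{-\theta}).\tag{10}$$

The ratio $J_u/\alpha_u$ is bounded and has conditional variance bounded below, so $E\{|J_u|\mid\mathcal F_u\}\ge c\alpha_u$. Each summand on the right of Equation 10 thus has conditional mean at most $-c\alpha_u$. Let $\Lambda$ be the sum of $\alpha_u$ over the late challenges. By Lemma 7, the right side is at most
$$-c\Lambda+O\big(\sqrt{t^{-\theta}\Lambda}\,\ln t\big)+O(t^{-\theta})\le O(t^{-\theta}\ln^2t)=o(\epsilon_t).$$
Equations 8–10 now give $\Phi_{2t}-\Phi_t\le o(\epsilon_t)$, contradicting Equation 7. ∎

### 3.3. Failure of Convergence When $\theta\le2/3$, and for Q-Learning

For the converse, we need the noise to exceed every multiple of its typical size. The following lemma is proved in Appendix A.

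**LEMMA 6** *Let $W_1=0$ and $W_{n+1}=(1-\lambda_n)W_n+\lambda_n\chi_n$. Suppose that the $\lambda_n\in(0,1]$ are predictable, and that the $\chi_n$ are uniformly bounded martingale differences whose conditional variances are at least a positive constant. For $0<p<1$, we have $\limsup_nn^{p/2}W_n=\infty$ w.p.1 on the event $\{\lambda_n\asymp n^{-p}\}$.*

**THEOREM 3** *The greedy policy changes infinitely often, w.p.1, in each of the following cases:*

1. *the update rule is SARSA(0), $\theta\le2/3$, and $|A_K(s)|\ge2$ for some $s$;*
2. *the update rule is Q-learning, and $|A_0(s)|\ge2$ for some $s$.*

**Proof:** Fix a deterministic policy $\pi$, and work on the event that $g_t=\pi$ for all large $t$. We show that this event has probability zero. Put $\sigma_t=t^{-\theta/2}$.

In case 1, the actions of $\pi$ lie in $A_K$ by Theorem 1. Let $q_t=Q^\pi_{\epsilon_t}$, and choose $b\in A_K(s)\setminus\{\pi(s)\}$. The table $\bar Q_t$ satisfies the linear Bellman equation for $q_t$ up to $O(\epsilon_t^{K+1})$, so $\|q_t-\bar Q_t\|=O(\epsilon_t^{K+1})$. Since $\theta\le2/3$, both $(K+1)\beta$ and $1-\theta$ are at least $\theta/2$. Consequently
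$$q_t(s,b)-q_t(s,\pi(s))=O(\sigma_t),\qquad\|q_{t+1}-q_t\|=O(t^{-\theta-\beta}\sigma_t).\tag{11}$$
In case 2, $Q_t\to Q^*$ by Lemma 3, so $\pi$ is optimal. Take $q_t=Q^*$ and $b\in A_0(s)\setminus\{\pi(s)\}$. Equation 11 then holds trivially.

Let $e_t=Q_t-q_t$ and $f_t(s')=e_t(s',\pi(s'))$. For $x=(i,a)$, write $(Pf)(x)=\sum_{s'}P^a_{is'}f(s')$. For large $t$,
$$e_{t+1}(x)=(1-\alpha_t(x))e_t(x)+\alpha_t(x)\big[\gamma(Pf_t)(x)+O(\epsilon_t\|e_t\|)+\xi_t\big]-(q_{t+1}-q_t)(x).\tag{12}$$
The first two terms in the bracket together equal $\gamma$ times an average of entries of $e_t$.

By Lemma 2(4), greedy pairs have rates $\asymp t^{-\omega}$ and the other pairs have rates $\asymp t^{-\theta}$. Over an interval of length $L\in[\sqrt t,t]$, the rate of a pair changes by a factor $1+O(L/t)$. Lemma 3 with $p=\theta+\beta$ gives
$$\|e_t\|\le\sigma_t\,t^{o(1)}.\tag{13}$$

*Step 1: the errors of the greedy pairs average out.* Choose $\delta>0$ with $\omega-\delta>1/2$ and $\omega+\delta<\theta+\beta$. A *window* is a subinterval of $[t/2,2t]$ with length between $t^{\omega+\delta}$ and $2t^{\omega+\delta}$. Divide a window into *blocks* with lengths between $t^{\omega-\delta}$ and $2t^{\omega-\delta}$.

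A greedy pair has mass $O(t^{-\delta})$ in a block. By Lemma 2(3), its accumulated noise there is $O(t^{-(\omega+\delta)/2}\ln t)$. Equations 11–13 therefore show that $f$ varies by $\prec\sigma_t$ within a block.

For any pair $x$, the masses of $x$ in the blocks of a window are proportional to the block lengths, up to a relative error $\prec1$. Hence the $\alpha_u(x)$-weighted average of $f_u$ over the window differs from the plain average $\bar f$ by $\prec\sigma_t$.

Now sum the increments in Equation 12 over the window for a greedy pair, and divide by its mass, which is $\asymp t^\delta$. After this division, the net change of $e$, the noise, the $O(\epsilon\|e\|)$ term and the change of $q$ are all $\prec\sigma_t$. What remains is $(I-\gamma P^\pi)\bar f\prec\sigma_t$. Thus $\bar f$, and each of the weighted averages, is $\prec\sigma_t$.

*Step 2: the rival follows its own noise.* Let $x=(s,b)$, and define
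$$W_{t+1}=(1-\alpha_t(x))W_t+\alpha_t(x)\xi_t,\qquad W_1=0.$$
Unroll the recursion for $e(x)-W$ from $t/2$ to $t$. The weights $\Pi_u=\prod_{u<v<t}(1-\alpha_v(x))$ satisfy
$$\Pi_u=O\big(\exp(-c(t-u)t^{-\theta-\beta})\big),\qquad\sum_u\alpha_u(x)\Pi_u\le1.$$
The initial value is negligible. By Equation 11, the changes of $q$ contribute $O(\sigma_t)$.

Divide $[t/2,t)$ into windows. The mass of $x$ in each is $O(t^{\omega+\delta-\theta-\beta})\prec1$, so $\Pi_u$ is constant on each up to a relative error $\prec1$. By Step 1 and Equation 13, the remaining terms contribute $\prec\sigma_t$. Therefore
$$e_t(x)=W_t+O(\sigma_t).$$

*Step 3: the rival overtakes.* Consider a window starting at $t$. The mass of $x$ there is $\prec1$, so Equations 11–13 and Lemma 2(3) show that $e(x)$ changes by $\prec\sigma_t$ across it. By Step 1, the window contains a time $u$ with $f_u(s)\le o(\sigma_t)$. At that time,
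$$0\ge Q_u(s,b)-Q_u(s,\pi(s))\ge W_t-O(\sigma_t).$$
Thus $\limsup_tW_t/\sigma_t<\infty$.

On the other hand, the $n$th update of $x$ occurs at a time $t_n\asymp n^{1/(1-\beta)}$. Its rate is $\asymp n^{-p}$ with $p=\theta/(1-\beta)<1$, and $\sigma_{t_n}\asymp n^{-p/2}$. Lemma 6, applied along the stopping times $t_n$, gives $\limsup_tW_t/\sigma_t=\infty$. This is a contradiction. ∎

Theorems 1 and 3 give an exact criterion for $\theta\le2/3$: the policy of SARSA(0) converges if and only if every $A_K(s)$ has one element. For Q-learning, the criterion at every $\theta$ is uniqueness of the optimal policy.

Equation 12 also shows that the order $K$ cannot be raised above the threshold.

**OBSERVATION 1** *Under the hypotheses of Theorem 2, let $\pi(s)\in A_K(s)$ for all $s$. For any probability below one, there are a timestep and a configuration (table, counts and current pair) from which SARSA(0) keeps $\pi$ greedy forever with at least that probability.*

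**Proof:** Run a modified process that takes its non-exploratory actions from $\pi$. Lemmas 2 and 3 and Equation 12 apply to it, with $q_t=Q^\pi_{\epsilon_t}$. Here $K\ge1$, so $q_t$ also satisfies Equation 2.

Lemma 3 with $p=\theta+\beta$ gives $\|e_t\|\le t^{\theta-1+o(1)}$. Applied again to the pairs $(s,\pi(s))$ with $p=\omega$, it gives $\|f_t\|\prec t^{\theta-1}$. For $b\ne\pi(s)$, the weights $\Pi_u$ are bounded below over the last $t^{\theta+\beta}$ timesteps. Unrolling Equation 12 therefore gives $e_t(s,b)\le-ct^{\theta-1}$. Since
$$q_t(s,b)-q_t(s,\pi(s))\le O(\epsilon_t^{K+1})\prec t^{\theta-1},$$
the policy $\pi$ is strictly greedy for all large $t$, w.p.1.

For a sufficiently large fixed $t_0$, it is thus greedy from $t_0$ onward with the required probability. The same holds conditionally on some configuration at $t_0$. As long as $\pi$ is greedy, the modified process coincides with SARSA(0). ∎

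### 3.4. The Original GLIE Schedule

Singh et al. (2000) proposed exploring in state $s$ with probability $\epsilon_1/n_t(s)$, where $0<\epsilon_1<1$ and $n_t(s)$ counts the visits to $s$. Under this schedule a rival is sampled so rarely that its noise dominates everything else.

**THEOREM 4** *Use this exploration schedule and count rates with $1/2<\omega\le1$. If some state has two optimal actions, then, w.p.1, the learning policy does not converge under either SARSA(0) or Q-learning.*

**Proof:** Suppose that $g_t=\pi$ eventually. We have $Q_t\to Q^*$ w.p.1 (Singh et al., 2000, Theorem 1; Watkins & Dayan, 1992), so $\pi$ is optimal.

The bound on state visits in Appendix A holds for any way of choosing actions. The exploration probabilities are therefore $O(1/t)$. By Lemma 7, there are $O(\ln^2t)$ exploratory timesteps in $[t,2t]$, and $O(\ln^3t)$ up to time $t$. Equation 12 holds with $q_t=Q^*$ and $\epsilon_t=O(1/t)$.

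Each greedy pair has rates $\asymp t^{-\omega}$ and mass at least $c$ in $[t,2t]$. Lemma 2(3) holds for these pairs with $\omega$ in place of $\theta$. Let $M(t)=\sup_{u\ge t}\|f_u\|$. Unrolling from $v/2$ to $v$, for each $v\ge2t$, gives
$$M(2t)\le(1-c)M(t)+O(t^{-1/4}).$$
Hence $\|f_t\|\prec1$.

Let $b\ne\pi(s)$ be optimal in $s$. The $n$th update of $(s,b)$ occurs at a time $t_n\ge\exp(cn^{1/3})$. The biases of its targets, relative to $Q^*(s,b)$, are therefore summable. After $n$ updates, the initial value has weight zero and each target has weight at most $n^{-\omega}$. The latter holds because $(i+1)^\omega-1\le i^\omega$ makes the weights nondecreasing. Thus
$$Q_{t_n+1}(s,b)-Q_{t_n+1}(s,\pi(s))=W_{n+1}+O(n^{-\omega}),$$
where $W$ is as in Lemma 6 with $\lambda_n=n^{-\omega}$ and $\chi_n=\xi_{t_n}$.

We have $\limsup_nn^{\omega/2}W_{n+1}=\infty$. For $\omega<1$ this is Lemma 6. For $\omega=1$, $nW_{n+1}$ is a martingale with bounded increments and total conditional variance $v_n\asymp n$. Its ratio to $\sqrt{2v_n\ln\ln v_n}$ then has upper limit one (Stout, 1970). In both cases $b$ overtakes $\pi(s)$ infinitely often, a contradiction. ∎

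## 4. Conclusion

SARSA(0) and Q-learning have the same limiting values, but ties reveal a difference in their behavior. Q-learning changes its greedy policy forever. SARSA(0) commits to one optimal policy when the learning rates of rarely chosen actions decay polynomially faster than $t^{-2/3}$. The falling cost of exploration gives the current leader an advantage that outlasts the noise. The exponent $2/3$ is sharp for both kinds of learning rates, and the limit is optimal to order $K$.

Three cases remain open. Theorem 2 omits integer values of $(1-\theta)/\beta$, where the lag can balance a true difference in value. We have not treated count rates with $\beta+\omega\ge1$, apart from the schedule of Section 3.4. Finally, in an MDP that is only communicating, some states may be reached only by exploration. Their values then lag at different orders, and the proof of Theorem 2 does not apply as it stands.

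## Appendix A. Probabilistic Estimates

**LEMMA 7** *Let $\chi_u$ be $\mathcal F_{u+1}$-measurable with $E\{\chi_u\mid\mathcal F_u\}=0$. Suppose that $|\chi_u|\le C\lambda_u$, where $C$ is deterministic and $\lambda_u\in[0,1]$ is $\mathcal F_u$-measurable. Let $E_u\in\mathcal F_{u+1}$ be events with conditional probabilities $p_u$ given $\mathcal F_u$. Then, w.p.1, for all large $t$ and all intervals $I\subseteq[t,2t]$,*
$$\Big|\sum_I\chi_u\Big|\le\ln t\,\Big(t^{-2}+\sum_I\lambda_u^2\Big)^{1/2},\qquad\Big|\sum_I(\mathbf 1_{E_u}-p_u)\Big|\le\ln t\,\Big(\ln^2t+\sum_Ip_u\Big)^{1/2}.$$

**Proof:** Fix $I$ and $v>0$. Consider the event that the quantity under the square root is at most $v$ while the sum exceeds $\ln t\sqrt{v/2}$ in absolute value. Its probability is at most $2e^{-c\ln^2t}$, with $c$ deterministic. This follows from Hoeffding's exponential supermartingale in the first case and from Freedman's (1975) inequality in the second. Take a union over $O(t^2)$ intervals and $O(\ln t)$ dyadic values of $v$, and apply the Borel-Cantelli Lemma. ∎

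### A.1. Proof of Lemma 2

Fix a state $s$, and let $h(i)$ be the largest expected time to reach $s$ from $i$. Every deterministic stationary policy reaches $s$, so $h$ is finite and satisfies its Bellman equation (Bertsekas & Tsitsiklis, 1991). However the actions are chosen,
$$1\le(1+\|h\|)\mathbf 1\{s_u=s\}+h(s_u)-E\{h(s_{u+1})\mid\mathcal F_u\}.$$
Sum over $I$ and use Lemma 7. If $|I|\ge\sqrt t$, it follows that $s$ is visited at least $c|I|$ times.

By the same lemma, $\sum_IP^{a_u}_{s_us}$ differs from the number of these visits by $O(\sqrt{|I|}\ln t)$. An exploratory choice of $(s,a)$ at timestep $u+1$ has conditional probability $P^{a_u}_{s_us}\epsilon_u/m$. Since $\epsilon_t|I|\ge ct^{1/2-\beta}$, Lemma 7 gives part 1. Part 2 follows from part 1, which also gives $ct^{1-\beta}\le n_t(x)\le t$.

The first bound of part 3 is Lemma 7. With part 2, it shows that on every subinterval of $[t,2t]$,
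$$\sum_u\alpha_u(x)(\pm\xi_u-z)\le z,\qquad\text{for some }z=O(t^{-\theta/2}\ln t).$$
The products $\Pi_u=\prod_{v\in I,\,v>u}(1-\alpha_v(x))$ are nondecreasing in $u$ and lie in $[0,1]$. Summation by parts gives $\sum_I\Pi_u\alpha_u(x)(\pm\xi_u-z)\le z$. Since $\sum_I\Pi_u\alpha_u(x)\le1$, the weighted noise is at most $2z$ in absolute value.

For part 4, splitting $I$ lets us assume $|I|\le3\sqrt t$. By irreducibility, the Poisson equation $\mathbf 1\{\cdot=s\}-\mu(s)=\psi-P^\pi\psi$ has a solution $\psi$. Summing it along the trajectory shows that $s$ is visited
$$\mu(s)|I|+O(\sqrt{|I|}\ln t+\epsilon_t|I|)$$
times. The last term accounts for the exploratory timesteps. This gives the claim for $(s,\pi(s))$. Applying Lemma 7 to the exploratory choices, as above, gives it for the other pairs. ∎

### A.2. Proof of Lemma 6

For an integer $j\ge1$, clip $\lambda_n$ to the interval $[n^{-p}/j,\,jn^{-p}]$. On the event in the lemma, some $j$ leaves the whole sequence unchanged. We may therefore assume that these bounds hold surely, so that the constants below are deterministic.

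We have $EW_{n+1}^2\le(1-n^{-p}/j)EW_n^2+O(n^{-2p})$, and so $EW_n^2=O(n^{-p})$. By Fatou's lemma, $\liminf_nn^{p/2}|W_n|<\infty$ w.p.1.

Starting at $n$, stop the martingale $\sum_{i\ge n}\lambda_i\chi_i$ as soon as its total conditional variance reaches $n^{-p}$. Let $k-1$ be the last index included. Then $k-n=O(n^p)$, and $\sum_{i=n}^{k-1}\lambda_i\le C$ for a constant $C$. Also,
$$\sum_{i=n}^{k-1}\lambda_i\chi_i=W_k-W_n+\sum_{i=n}^{k-1}\lambda_iW_i.$$
After multiplication by $n^{p/2}$, the left side has increments $O(n^{-p/2})$ and total conditional variance $1+O(n^{-p})$. By the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1), its conditional law tends to the standard normal, uniformly over the past.

Fix $M>0$. With conditional probability bounded away from zero, the left side exceeds $(C+2)Mn^{-p/2}$. If also $|W_n|\le Mn^{-p/2}$, the identity forces $W_i>Mn^{-p/2}\ge Mi^{-p/2}$ for some $i\in[n,k]$. By Lévy's zero-one law, on the event that $|W_n|\le Mn^{-p/2}$ infinitely often, we have $W_i>Mi^{-p/2}$ infinitely often w.p.1. Let $M\to\infty$ through the integers. ∎
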